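# Removing spurious minima for features of any rank by powers of ReLU

Claude

*Autonomous unpublished manuscript*

## Abstract

Zimmermann, Grillo, Balakin and Loho proved that a linear skip connection makes the Gaussian population loss of shallow ReLU networks benign for positive teachers with planar features, and conjectured the same for features of any rank. We prove the conjectured statement for high powers of ReLU. Let the teacher have positive output weights with ratio at most $\kappa$, and let its directions span $r$ dimensions and lie on lines separated by an angle $\vartheta$. Once the power exceeds a fixed polynomial in $r$, $\log\kappa$ and $1/\vartheta$, every local minimum with non-negative output weights is an exact fit, at every student width at least the teacher width. The threshold does not depend on the input dimension or on either width, and the teacher may have exponentially more neurons than dimensions. The result holds with and without a skip connection and includes polynomial networks of even degree. We also show that, at every local minimum with positive output weights, the neurons of a narrower student copy distinct teacher neurons.

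## 1 Introduction

A student network that is as wide as its teacher can represent it, but may still have spurious local minima. For ReLU networks with Gaussian inputs, this happens even for orthogonal teachers (Safran & Shamir, 2018). Zimmermann et al. (2026) showed that such minima can survive every increase in width, and asked whether a change of architecture can remove them. Their answer is positive when the teacher directions lie in a plane: a linear skip suffices.

Their proof uses the cyclic order of lines in the plane, which forces the residual to be negative between student directions. They identify the lack of a substitute for this order as the obstacle in higher rank. We provide a substitute when ReLU is raised to a high power in both networks. The sign of the residual is then governed by shortest paths between teacher directions, which make sense in every dimension.

### 1.1 Our Contributions

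Suppose that the teacher has positive output weights and that the power exceeds the threshold above.

- *Main result:* If the student is at least as wide as the teacher, every local minimum with non-negative output weights has zero loss (Theorem 7). This is Conjecture 14 of Zimmermann et al. with ReLU replaced by its power. We assume no orthogonality, linear independence, genericity or regularization.
- *Strict saddles:* At these widths, the Hessian has a negative eigenvalue at every critical point with positive output weights and positive loss (Theorem 8).
- *Feature learning and effective width:* At any width, a local minimum with positive output weights either recovers the teacher neurons exactly or consists of nearly exact copies of distinct teacher neurons (Theorem 8). In particular, it never has more distinct directions than the teacher.

### 1.2 Related Work

**Teacher–student models.** The closest work is Zimmermann et al. (2026). We take from it the residual formulation, the two arguments of Section 3, and the idea of reading the residual between two student units as a clamped beam. Zhou, Ge & Jin (2021) treat separated teachers of any rank below a loss threshold. Li et al. (2026) classify the stationary points for two ReLU neurons. Ge, Lee & Ma (2018) obtain a benign landscape for linearly independent teachers by redesigning the loss.

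**Polynomial networks and tensors.** Quadratic networks are well understood (Du & Lee, 2018; Arjevani et al., 2025). In higher degree, Venturi, Bandeira & Bruna (2019) exclude spurious valleys once the width reaches the dimension of the space of polynomials. The overcomplete analyses of Ge & Ma (2017) and Kileel, Klock & Pereira (2021) concern one component at a time, within a superlevel set. To our knowledge, no earlier result excludes spurious minima at matched width for arbitrary separated directions and a non-quadratic activation.

**Mixtures and duplicated neurons.** On the real line, Logarajah, Knoblauch & Sharrock (2026) obtain benign landscapes for weighted kernel approximation from total positivity. In Gaussian mixtures with fixed weights, spurious minima can assign several components to one true cluster (Chen et al., 2024). These are the configurations we have to exclude. The instability of a duplicated neuron under splitting goes back to Fukumizu & Amari (2000).

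## 2 Preliminaries

Throughout, $d\ge2$, $G\sim\mathcal N(0,I_d)$, and $p\ge20$ is real.

**Definition 1 (Networks and losses).** A *unit* consists of a *mass* $s_i\in\mathbb R$ and a *direction* $w_i\in\mathbb S^{d-1}$. The student, the teacher and the loss are
$$f(x)=\sum_{i=1}^n s_i\varphi(w_i\cdot x),\qquad f^*(x)=\sum_{k=1}^m t_k\varphi(v_k\cdot x),\qquad \mathscr L=\tfrac12\mathbb E\big[(f-f^*)(G)^2\big].$$
The *plain model* has $\varphi(z)=[z]_+^p$. The *centered model* has $\varphi(z)=|z|^p$, and is a polynomial network for even $p$. For odd $p$, the *skip model* adds a homogeneous polynomial of degree $p$ to each plain network, and the student's polynomial is trained.

For odd $p$ we have $[z]_+^p=\frac12|z|^p+\frac12z^p$. Even and odd functions are orthogonal, so after a shift of the skip parameter, the skip loss is a quarter of the centered loss plus a positive definite quadratic form in that parameter. Its local minima therefore correspond to those of the centered model.

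**Definition 2 (Teachers and minima).** A teacher is *positive* if all $t_k>0$. It is *$\vartheta$-separated*, for $0<\vartheta\le1$, if $|v_k\cdot v_l|\le\cos\vartheta$ whenever $k\ne l$. We put
$$r=\dim\operatorname{span}\{v_k\},\qquad \kappa=\frac{\max_k t_k}{\min_k t_k},\qquad Q=\frac{2(r+\log\kappa)}{\vartheta}.$$
As in Zimmermann et al., local minima are taken in the full parameter space, with masses of either sign. A *stable point* is a critical point with positive semidefinite Hessian. An *exact fit* has zero loss.

**From Gaussian loss to one residual.** Let $\phi(w)$ be the function $[w\cdot G]_+^p$, normalized in $L^2$.

**Lemma 3 (Pair moments).** *Put $N=p+\frac12$ and $\psi(\rho)=(1+\rho)/2$. Then $\langle\phi(w),\phi(w')\rangle=\Phi(w\cdot w')$, where*
$$\Phi=A\psi^N,\qquad A(1)=1,\qquad |A^{(j)}|\le C/N\ \text{ on }[-1,1]\quad(1\le j\le10),$$
*and $C$ is an absolute constant. The kernel $\Phi$ is analytic on $(-1,1)$.*

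This is the arc-cosine kernel of Cho & Saul (2009). We write $\Phi(x,y)$ and $\psi(x,y)$ for the values at $x\cdot y$.

Since $|z|^p=[z]_+^p+[-z]_+^p$, in the centered model we list each unit twice, as a *mirror pair* with opposite directions. In both models the *residual* is then
$$F(x)=\sum_i s_i\Phi(x,w_i)-\sum_k t_k\Phi(x,v_k),\qquad x\in\mathbb S^{d-1}.$$

**Proposition 4 (Residual at stable points).** *The loss is proportional to $\sum_i s_iF(w_i)-\sum_kt_kF(v_k)$. At a stable point with positive masses, every $w_i$ is a double zero of $F$, that is, $F(w_i)=0$ and $\nabla F(w_i)=0$. Moreover,*
$$2\Big\|\sum_i c_i\phi(w_i)+D\phi(w_i)b_i\Big\|^2+\sum_i s_i^{-1}\nabla^2F(w_i)[b_i,b_i]\ge0\tag{1}$$
*for all scalars $c_i$ and tangent vectors $b_i$, where $i$ ranges over any set of units containing no mirror pair.*

Both statements are proved in Appendix A.1.

## 3 Properties of Local Minima

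The following are the analogues of Propositions 8 and 9 of Zimmermann et al. Their arguments carry over to higher powers (Appendix A.2).

**Proposition 5 (Confinement).** *At a stable point with positive masses, every student direction lies in $\operatorname{span}\{v_k\}$.*

**Proposition 6 (Zero mass implies exact fit).** *For $d\ge3$, a local minimum with a zero-mass unit is an exact fit.*

## 4 Benign Loss Landscape for Separated Teacher Networks

There is an absolute constant $C_0$ for which both theorems below hold.

**Theorem 7 (Main Result).** *Let $d\ge3$, let the teacher be positive and $\vartheta$-separated, and let $p\ge Q^{C_0}$. For every $n\ge m$, every local minimum with non-negative masses of the plain, centered or skip model is an exact fit.*

**Theorem 8 (Stable points at every width).** *Let $d\ge2$, and let the teacher and $p$ be as above. Consider a stable point with positive masses of the plain or centered model, identifying opposite directions in the latter. One of the following holds.*

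*(a) Every student direction is a teacher direction, and for each $k$ the student masses at $v_k$ sum to $t_k$.*

*(b) We have $n<m$, and there is an injective map $i\mapsto k(i)$ with $|w_i-v_{k(i)}|\le e^{-\sqrt p}$ and $|s_i/t_{k(i)}-1|\le e^{-\sqrt p}$.*

Theorem 7 follows from Proposition 6 if a mass vanishes, and from Theorem 8 otherwise. The skip model reduces to the centered one. The proof of Theorem 8 (Appendix A.3) rests on two ideas.

*The sign of the residual follows shortest paths.* A teacher unit with no student nearby creates a negative residual. A student at another teacher unit responds by shifting slightly towards it. This response is positive in the direction of the shift and negative behind it, and further students respond in turn. At a given point, only those chains of responses matter that are nearly shortest for the cost $-\log\psi$. An identity on the sphere shows that such chains make strictly obtuse angles. Thus every response that matters is negative (Lemma 11).

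*A negative residual cannot hold a surplus unit.* The residual arriving from other teacher units varies on the scale $1/p$, whereas nearby students interact on the scale $1/\sqrt p$. Its curvature is therefore large compared with its value, and stability makes the value too small to balance the students' mutual repulsion. For two very close students, the same comparison is made at fourth order, using the beam between them (Lemma 14). A sum of positive semidefinite kernels combines these estimates without any dependence on $n$ (Lemma 15).

## 5 Conclusion and Limitations

For high powers of ReLU, neither planarity nor extra width is needed for a benign landscape. We make no claim about $p=1$, and we have not optimized $C_0$. Since the negative curvature we find can be exponentially small in $p$, the result does not bound training time. Our arguments also use positive masses and the population loss. It would be interesting to determine the smallest sufficient power as a function of rank and separation.

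## A Proofs

### A.1 Auxiliary Lemmas

**Proof of Lemma 3.** Let $w\cdot w'=\cos\theta$. In the plane of the two directions, measure the polar angle $\tau$ from their bisector. Both pre-activations are positive exactly when $|\tau|<(\pi-\theta)/2$, and $\cos(\tau+\theta/2)\cos(\tau-\theta/2)=\psi-\sin^2\tau$. Substituting $\sin^2\tau=\psi y$ shows that $\Phi$ is proportional to
$$\psi^N\int_0^1(1-y)^p\,y^{-1/2}(1-\psi y)^{-1/2}\,dy.$$
Thus $A$ is proportional to $\mathbb E(1-\psi Y)^{-1/2}$ with $Y\sim\mathrm{Beta}(\frac12,p+1)$. This function is analytic on $(-1,1)$ and at least one. Its $j$-th derivative is at most $C\,\mathbb E[Y(1-Y)^{-j-1/2}]\le C/N$. ∎

**Proof of Proposition 4.** With normalized features, $F(x)=\langle f-f^*,\phi(x)\rangle$. This gives the loss formula and the double zeros. Take the velocities $\dot s_i=c_i$ and $\dot w_i=b_i/s_i$. In the plain model, the second variation is (1) without the factor 2. In the centered model, the mirror units double the second sum and multiply the squared norm by at most four. ∎

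### A.2 Properties of Local Minima

**Proof of Proposition 5.** Split $G=(G_T,G_\perp)$ along the teacher span. Put $\Psi=\frac12(f-f^*)^2$ and
$$\ell(\tau,B)=\mathbb E\,\Psi(G_T,\tau G_\perp+BG_T).$$
This is the loss of a student that depends smoothly on $(\tau,B)$ near $(1,0)$. Gaussian integration by parts gives $\partial_\tau\ell(\tau,0)=\tau\,\mathbb E(\Delta_\perp\Psi)(G_T,\tau G_\perp)$. Hence, at $(1,0)$,
$$\partial_\tau^2\ell=\mathbb E\big[(1+|G_\perp|^2-d+r)\Delta_\perp\Psi\big],\qquad \Delta_B\ell=\mathbb E\big[|G_T|^2\Delta_\perp\Psi\big].$$
Since $\Delta_\perp\Psi$ is homogeneous of degree $2p-2$, these add up to $(r+2p-1)\partial_\tau\ell=0$. Both are non-negative, so $\partial_\tau^2\ell=0$.

The Hessian is positive semidefinite, so its mixed entry between $\tau$ and the uniform scaling of the masses also vanishes. Using $\partial_\tau\ell=0$, this entry equals
$$\mathbb E[f\,G_\perp\cdot\nabla_\perp f]=\mathbb E\big[|\nabla_\perp f|^2+f\Delta_\perp f\big].$$
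Every unit is non-negative and convex, and a unit outside the teacher span makes $f\Delta_\perp f$ positive on a half-space. Hence there is no such unit. ∎

**Proof of Proposition 6.** Moving the zero-mass unit slightly preserves the loss and hence local minimality. Criticality in its mass then shows that $F$ vanishes on an open set. The residual is analytic outside a finite set, whose complement is connected for $d\ge3$. Therefore $F\equiv0$. ∎

### A.3 Benign Loss Landscape for Separated Teacher Networks

Fix a stable point with positive masses. By Proposition 5 we may restrict to a subspace and assume $d=\max\{r,2\}$.

The plain model with $m=1$ is immediate. All students lie at $\pm v_1$, and $\Phi(-1)=0$, so the equations $F(w_i)=0$ give alternative (a). We exclude this case below.

**Conventions.** Put
$$h=\Phi'(1)^{-1/2}=\big(1+O(N^{-2})\big)\sqrt{2/N},\qquad R=N^{1/40},\qquad \delta_*=e^{-N^{3/4}}.$$

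- The constants $C,c>0$ are absolute and do not depend on $C_0$.
- We write $a\lesssim b$ for $a\le Q^Cb$.
- The letter $\Pi$ denotes any factor bounded by $(\kappa N^d)^C$.
- $|V|_j(x)$ is the largest norm of a derivative of $V$ of order at most $j$ at $x$.

Taking $C_0$ large makes $R$ large, every factor $Q^C$ at most $R^{1/10}$, every $\Pi$ at most $e^{\sqrt R}$, and every $o(1)$ as small as needed.

The sphere can be partitioned into $\Pi$ cells of diameter at most $h$, on each of which $\Phi\ge\frac12$. Hence $m\le\Pi$, and Cauchy–Schwarz gives
$$\Big(\sum_i b_i\Big)^2\le\Pi\sum_{i,j}b_ib_j\Phi(w_i,w_j)\qquad\text{for all }b_i\ge0.\tag{2}$$

#### Local coordinates

Fix a teacher direction $v_k$. For $x\ne-v_k$ and $\rho=x\cdot v_k$, define
$$u^k(x)=\frac{x-\rho v_k}{1+\rho},\qquad X^k(x)=h\frac{\Phi'(\rho)}{\Phi(\rho)}(x-\rho v_k)=hN\big(1+O(N^{-2})\big)u^k(x).$$
The map $u^k$ is stereographic projection, and $|u^k(x)|=\tan\frac12\angle(x,v_k)$. For $u=u^k(x)$ and $u'=u^k(x')$, expanding the right side verifies
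$$\psi(x,x')=\psi(x,v_k)\,\psi(x',v_k)\,\big(1+2u\cdot u'+|u|^2|u'|^2\big).\tag{3}$$
We drop the index $k$ when it is fixed, and put $\omega(X)=\min\{1,|X|^2\}$.

**Lemma 9 (The kernel near a teacher unit).** *For $|X|,|X'|\le6R$, we have $\Phi(x,v_k)=(1+o(1))e^{-|X|^2/2}$ and*
$$K(X,X'):=\frac{\Phi(x,x')}{\Phi(x,v_k)\Phi(x',v_k)}=e^{X\cdot X'}\big(1+\eta(X,X')\big).$$
*Here $|\eta|_8\le CR^4/N$, and $|\nabla_X^j\eta|\le CR^4\omega(X')/N$ for $0\le j\le4$.*

*Proof.* The first claim follows from $\psi(x,v_k)=(1+|u|^2)^{-1}$. For the bound on $|\eta|_8$, use (3) and expand $N\log(1+2u\cdot u'+|u|^2|u'|^2)$. It differs from $X\cdot X'$ by $O(R^4/N)$ in $C^8$, and the factors $A$ contribute $O(1/N)$.

The definition of $X$ gives exactly $K(X,0)=1$ and $\nabla_{X'}K(X,0)=X$. So $\eta$ vanishes to second order at $X'=0$, and Taylor's theorem gives the last claim. ∎

#### Decomposing the residual

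The *zone* of $v_k$ is $Z_k=\{|X^k|\le R\}$. Let $I_k$ be the set of students in it. Relative to $v_k$, write $X_i=X^k(w_i)$ and $a_i=s_i\Phi(w_i,v_k)$.

A student is *settled* if it is alone in its zone and $|X_i|\le\delta_*$. Put $\omega_i=0$ for settled students, $\omega_i=\omega(X_i)$ for the other students in zones, and $\omega_i=1$ outside the zones. The *surplus* $\lambda\ge0$ is defined by
$$\Sigma(x)=\sum_is_i\omega_i\Phi(x,w_i),\qquad \lambda^2=\sum_is_i\omega_i\Sigma(w_i).$$
By (2), $\sum_is_i\omega_i\le\Pi\lambda$. Our aim is to show $\lambda=0$.

The mass defect and first moment of a zone, and their combined size, are
$$\alpha_k=\sum_{i\in I_k}a_i-t_k,\qquad \xi_k=\sum_{i\in I_k}a_iX_i,\qquad \epsilon_k=|\alpha_k|+|\xi_k|.$$
They contribute to the residual the function
$$H_k(x)=\alpha_k\Phi(x,v_k)+h\Phi'(x\cdot v_k)\,x\cdot\xi_k=\Phi(x,v_k)\big(\alpha_k+\xi_k\cdot X^k(x)\big).$$
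More precisely,
$$F=\sum_k\Big(H_k+\sum_{i\in I_k}\Gamma_i\Big)+\sum_{i\text{ outside}}s_i\Phi(\cdot,w_i),$$
where $\Gamma_i(x)=s_i\Phi(x,w_i)-a_i\Phi(x,v_k)(1+X_i\cdot X^k(x))$. Taylor's theorem in $X_i$ for $|X_i|\le1$, and a termwise estimate otherwise, give
$$|\Gamma_i|_4(x)\le N^Cs_i\,\omega(X_i)\max_y\psi(x,y)^{N-6},\tag{4}$$
with $y$ ranging over the arc from $v_k$ to $w_i$.

To compare these terms, let $\psi_0=\vartheta^4/1000$ and define the envelopes
$$e_k(x)=\epsilon_k\max\{\psi(x,v_k),\psi_0\}^N,\qquad \mathcal E(x)=\max\{\lambda,\ \max_ke_k(x)\}.$$
If $\mathcal E$ vanishes somewhere, then $\lambda$ and all $\epsilon_k$ vanish, which is alternative (a). **From now on we assume $\mathcal E>0$ and prove (b).**

The logarithms of the non-zero envelopes are Lipschitz with constant $\lesssim N$, so each envelope varies by a factor at most $e^{N^{0.55}}$ on a zone. A settled student has $s_i|X_i|^2\le2\delta_*|\xi_k|$. Therefore
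$$|H_k|_4\le\Pi e_k,\qquad |\Gamma_i|_4\le\Pi\delta_*\mathcal E\ \text{ for settled }i,\qquad \Big|F-\sum_kH_k\Big|_4\le\Pi(\lambda+\delta_*\mathcal E).\tag{5}$$
Criticality gives $\langle f-f^*,f\rangle=0$, hence $\|f\|\le\|f^*\|$. By (2), $\epsilon_l\le\Pi t_k$ for all $k,l$. Separation then gives
$$e_l\le e^{-N^{0.9}}t_k\quad\text{on }Z_k,\qquad l\ne k.\tag{6}$$

#### The sign of the residual

**Lemma 10 (Balance).** *Suppose that $\epsilon_k>e^R\lambda$ and that some $i\in I_k$ has $|X_i|\le1$. Then $\epsilon_k\le\delta_*t_k$ and*
$$\Big|\alpha_k+\sum_{l\ne k}H_l(v_k)\Big|+\Big|\xi_k+h\sum_{l\ne k}\nabla H_l(v_k)\Big|\le e^{-R/2}\mathcal E(v_k).$$
*In particular, $\mathcal E(v_k)\le\Pi\max_{l\ne k}e_l(v_k)$.*

*Proof.* Let $y$ be a student direction closest to $v_k$, with coordinate $Y$. Since $|Y|\le1$, we have $\epsilon_k\le\Pi|H_k|_1(y)$. The double zero at $y$, together with (5) and (6), gives
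$$\epsilon_k\le\Pi\big(\lambda+\delta_*\epsilon_k+e^{-N^{0.9}}t_k\big).$$
The first two terms can be absorbed. Thus $\epsilon_k\le\delta_*^2t_k/2$ and $\sum_{I_k}a_i\ge t_k/2$.

If the student at $y$ is not settled, then $|Y|^2t_k/2\le\sum_{I_k}a_i\omega_i\le\Pi\lambda\le\epsilon_k$. So $|Y|\le\delta_*$ in either case. As $|F|_2\le\Pi\mathcal E$, it follows that $|F|_1(v_k)\le\Pi\delta_*\mathcal E(v_k)$. Now apply (5) at $v_k$, where $H_k=\alpha_k$, $h\nabla H_k=\xi_k$ and $\lambda\le e^{-R}\mathcal E$. ∎

For $x\notin Z_k$, put $\varrho=\min\{\angle(x,v_k),\vartheta\}$ and $\gamma=\varrho^2\vartheta^2/100$. Then $N\varrho^2\ge R^2$ and $\gamma N\ge2R$. We call $k$ *active at $x$* if
$$\psi(x,v_k)\ge\psi_0\qquad\text{and}\qquad e_k(x)\ge e^{-\gamma N}\mathcal E(x).$$
When $x=v_l$ is a teacher direction, the second condition implies the first. Indeed, either $\psi(v_l,v_k)\ge\vartheta^2/5$, or $k,l$ are a mirror pair and $e_k(v_l)=\psi_0^N\epsilon_l\le\psi_0^N\mathcal E(v_l)$.

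**Lemma 11 (Active terms are negative).** *If $k$ is active at $x$, then one of the following holds:*

*(i) $\alpha_k<0$ and $|\xi_k|\le|\alpha_k|/N$;*

*(ii) $\alpha_k>0$, $\ |\xi_k|\le4\sqrt N\alpha_k/\vartheta$, and $\xi_k\cdot X^k(x)\le-\gamma N\alpha_k$.*

We first record two consequences of these alternatives. Since $|X^k(x)|\lesssim\sqrt N$, in either case one summand of $\alpha_k+\xi_k\cdot X^k(x)$ is negative and the other is $o(1)$ times it. In particular,
$$-H_k(x)\ge e_k(x)/N.\tag{7}$$
Next, suppose that $l$ is active at $v_k$ and satisfies (i) or (ii) there. On $Z_k$, the derivatives of $X^l$ are $\lesssim\sqrt N$. In case (ii), $\xi_l\cdot X^l$ is thus at most $-\vartheta^4N\alpha_l/100$ at $v_k$ and has derivatives $\lesssim N\alpha_l$. In both cases we obtain, on $Z_k$,
$$-H_l=B_l\,\psi(\cdot,v_l)^N,\qquad B_l>0,\qquad |\nabla^j\log B_l|\lesssim1\quad(1\le j\le4),\tag{8}$$
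with derivatives taken on the sphere.

*Proof of Lemma 11.* We use induction in order of decreasing $\epsilon_k$. Since $\psi(x,v_k)\le e^{-\varrho^2/4}$, activity implies $\epsilon_k>e^R\lambda$. If no student has $|X_i|\le1$, then $\sum_{I_k}a_i(1+|X_i|)\le\Pi\lambda\le\epsilon_k/N^2$, and (i) holds.

Otherwise Lemma 10 applies. Call $l\ne k$ a *parent* if $e_l(v_k)\ge e^{-\gamma N}\mathcal E(v_k)$, with $\gamma$ the value for $k$ and $x$. Parents exist by Lemma 10. Each is active at $v_k$ and has $\epsilon_l>\epsilon_k$, so (7) and (8) hold for it by induction.

Let $u_l=u^k(v_l)$, so that $\vartheta/2\le|u_l|\le2/\vartheta$. The gradient of $\log\psi(\cdot,v_l)$ at $v_k$ is $u_l$. The numbers $\pi_l=-H_l(v_k)$ are positive for parents, and their sum is at least $\mathcal E(v_k)/\Pi$. Non-parents contribute at most $\Pi e^{-2R}\mathcal E(v_k)$ to the balance equations. Summing over parents, we therefore have
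$$\alpha_k=(1+o(1))\sum_l\pi_l,\qquad \xi_k=hN\sum_l\pi_l\tilde u_l,\qquad |\tilde u_l-u_l|\lesssim1/N.$$
This gives the first two claims in (ii).

For the third, multiply the inequalities $e_k(x)\ge e^{-\gamma N}e_l(x)$ and $e_l(v_k)\ge e^{-\gamma N}\epsilon_k$ to get
$$\psi(x,v_l)\le e^{2\gamma}\psi(x,v_k)\psi(v_k,v_l).$$
With $u=u^k(x)$, identity (3) turns this into $2u\cdot u_l+|u|^2|u_l|^2\le3\gamma$. On the other hand, $|u|^2|u_l|^2\ge\varrho^2\vartheta^2/16\ge6\gamma$. Thus the angle at $v_k$ is obtuse with a margin:
$$u\cdot u_l\le-\tfrac14|u|^2|u_l|^2\le-|u|^2\vartheta^2/16.$$
Since $|u|\ge\varrho/2\ge R/(2\sqrt N)$, we get $u\cdot\tilde u_l\le-\varrho^2\vartheta^2/128$. Consequently,
$$\xi_k\cdot X^k(x)\le-(1-o(1))N\alpha_k\varrho^2\vartheta^2/64\le-\gamma N\alpha_k.\qquad∎$$

In an occupied zone $Z_k$ we take derivatives in the coordinate $X$. Let $J$ be the set of students with $|X_j|\le6R$. For $l$ active at $v_k$, let $W_l=-H_l/\Phi(\cdot,v_k)>0$. Define $\mathrm{err}$ by
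$$\widetilde F:=\frac{F}{\Phi(\cdot,v_k)}=S-t_k-\Omega+\mathrm{err},\qquad S=\sum_{j\in J}a_jK(\cdot,X_j),\qquad \Omega=\sum_lW_l.\tag{9}$$

**Lemma 12 (The residual in an occupied zone).** *The following hold on $Z_k$.*

*(a) We have $W_l=\widetilde B_lP_l^N$, with $P_l$ positive and convex and $|\nabla\log\widetilde B_l|\lesssim N^{-1/2}$. Moreover, $\sqrt N\lesssim|\nabla\log W_l|\lesssim\sqrt N$ and $|\nabla^j\log W_l|\lesssim1$ for $2\le j\le4$. In particular, $N\Omega\lesssim\Delta\Omega$.*

*(b) We have $\max\Omega\le e^{-N^{0.8}}t_k$ and $|\mathrm{err}|_4\le e^{-R^2}(\lambda+\min\Omega)$.*

*(c) We have $\epsilon_k\le e^{CR^2}(\lambda+\Omega(X_i))$ for every $i\in I_k$, and $\mathcal E(v_k)\le e^N\max\{\lambda,\min\{\epsilon_k,\min\Omega\}\}$.*

*Proof.* Part (a) follows from (3) and (8), with $P_l=1+2U\cdot u_l+|U|^2|u_l|^2$ and $U=X/(hN)$. The bound on $\max\Omega$ follows from (6).

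The error consists of the students outside the zones and outside $J$, the terms $\Gamma_i$ of other zones, and the inactive $H_l$. Students of the first kind are at angle at least $4Rh$ from $Z_k$. Hence (4) and (5) give
$$|\mathrm{err}|_4\le e^{-2R^2}\lambda+e^{-N^{2/3}}\mathcal E(v_k).\tag{10}$$
By Lemma 9, $S-t_k$ differs from $\alpha_k+\xi_k\cdot X$ by at most $e^{CR^2}(\lambda+\delta_*\epsilon_k)$ in $C^1$. The double zero at $X_i$ therefore yields
$$\epsilon_k\le e^{CR^2}\big(\lambda+\Omega(X_i)+|\mathrm{err}|_1\big),\qquad \Omega(X_i)\le e^{CR^2}(\lambda+\epsilon_k)+|\mathrm{err}|_0.$$
By (7) we have $\mathcal E(v_k)\le\max\{\lambda,\epsilon_k,N\Omega(0)\}$, and by (a) we have $\max\Omega\le e^{N^{0.55}}\min\Omega$. Combining these bounds and absorbing (10), we find
$$\mathcal E(v_k)\le e^{N^{0.6}}\big(\lambda+\min\{\epsilon_k,\min\Omega\}\big).$$
Substituting this into (10) proves (b), and then (c). ∎

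#### Excluding surplus units

**Lemma 13 (Students outside the zones).** *We have $\sum_{i\text{ outside}}s_i\Sigma(w_i)\le Cd\lambda^2/R^2$.*

*Proof.* We first show that $\psi(x,v_l)<\psi_0$ implies $e_l(x)\le e^{-N}\mathcal E(x)$. In the centered model, compare with the mirror of $l$. In the plain model, take any $k\ne l$. Lemma 12(c), or (6) if $Z_k$ is empty, gives $\max\{\lambda,\epsilon_k\}\ge e^{-N}\epsilon_l(\vartheta^2/5)^N$. Since $x$ is within angle $\vartheta/2$ of $-v_l$, we have $\psi(x,v_k)\ge\vartheta^2/20$. Hence $\mathcal E(x)\ge(10/e)^Ne_l(x)$, as required.

Now fix $x$ outside the zones, and let $W=-\sum H_k$, summed over the indices active at $x$. By the preceding claim and (7), $\mathcal E(x)\le\lambda+NW(x)$, and every inactive index has $e_k(x)\le e^{-2R}\mathcal E(x)$. An unsettled student in a zone satisfies
$$|\Gamma_i-s_i\omega_i\Phi(\cdot,w_i)|_2(x)\le s_i\omega_ie^{-R^2/3}.$$
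This follows from (4) if $|X_i|\le1$, and from the definition of $\Gamma_i$ otherwise. Together with (5), we obtain
$$|F-\Sigma+W|_2(x)\le e^{-R/2}(\lambda+W(x)).\tag{11}$$

Let $\rho=x\cdot v$ and $\xi\perp v$. The spherical Laplacian satisfies
$$\Delta\Phi=(1-\rho^2)\Phi''-(d-1)\rho\Phi',$$
$$\Delta(\Phi'\,x\cdot\xi)=\big[(1-\rho^2)\Phi'''-(d+1)\rho\Phi''-(d-1)\Phi'\big]\,x\cdot\xi.$$
Lemma 3 gives $\Phi^{(j+1)}/\Phi^{(j)}=(N+O(1))/(1+\rho)$ for $j\le2$. So $h^2\Delta$ multiplies both functions by $(1+o(1))|X|^2+O(d)$, where $X$ is the coordinate centered at $v$. It follows that $h^2\Delta\Sigma\ge-Cd\Sigma$ everywhere, and Lemma 11 gives $h^2\Delta W(x)\ge\frac12R^2W(x)$.

Let $x=w_i$ be a student outside the zones. Applying (1) to this unit alone gives $h^2\Delta F(w_i)\ge-2ds_i\ge-2d\Sigma(w_i)$. With $F(w_i)=0$ and (11), this implies
$$\tfrac18R^2\Sigma(w_i)\le h^2\Delta\Sigma(w_i)+Cd\Sigma(w_i)+e^{-R/3}\lambda.$$
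The right side is non-negative at every student. Multiply by $s_i\omega_i$, and sum the left side over the outside students and the right side over all students. Writing $\Delta=\sum_LL^2$ with infinitesimal rotations $L$, we have
$$\sum_is_i\omega_i\Delta\Sigma(w_i)=-\sum_L\Big\|\sum_is_i\omega_iL\phi(w_i)\Big\|^2\le0.$$
This proves the lemma. ∎

Consider an occupied zone with no settled student, and put
$$\Theta(X)=e^{-R}\lambda+\sum_{j\in J}a_j\omega_je^{X\cdot X_j},\qquad \Theta_i=\Theta(X_i).$$
Lemmas 9 and 12 give $|\nabla^jS|\le CR^4\Theta$ for $2\le j\le4$, as well as
$$|\mathrm{err}|_4\le e^{-R^2/2}(\min\Theta+\min\Omega),\qquad \Delta\widetilde F\le CdR^4\Theta-\tfrac12\Delta\Omega.\tag{12}$$
In the coordinates $(a_i,X_i)$, inequality (1) holds with $a_i$, $\widetilde F$ and $\tilde\phi=\phi/\Phi(\cdot,v_k)$ in place of $s_i$, $F$ and $\phi$. By Lemma 9, $\|D^j\tilde\phi(X)\|^2\le C(1+|X|)^{2j}e^{|X|^2}$ for $j\le3$.

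Given a base point $Y$ and a student $i$, restrict a function $V$ to the segment $Y+\tau(X_i-Y)$, $0\le\tau\le1$. Primes denote derivatives in $\tau$. For $\beta\in\{0,\frac32\}$, define
$$\mathcal L_iV=\int_0^1(1-\beta+\beta\tau)V''\,d\tau=V'(1)+(\beta-1)V'(0)-\beta\big(V(1)-V(0)\big).$$
Note that $|\mathcal L_iV|\le\int_0^1|V''|$.

**Lemma 14 (Two students in one zone).** *Let student $0$ be closest to $v_k$, and take $Y=X_0$ and $\beta=\frac32$. For every other $i\in I_k$,*
$$\min\{\Omega(Y),\Omega(X_i)\}\le\Theta_i,\qquad \mathcal L_i\Omega\le CR^{-2}\omega_i\Theta_i.$$

*Proof.* **Case 1: $|X_i|\ge R^{-3}$.** Here $\omega_i\ge R^{-6}$. Applying (1) to unit $i$ alone gives
$$\Delta\widetilde F(X_i)\ge-CdR^2a_ie^{|X_i|^2}\ge-CdR^8\Theta_i.$$
By (12) and Lemma 12(a), $\Omega(X_i)\lesssim R^8\Theta_i/N$, which proves the first claim.

For one summand $W=\widetilde BP^N$ on the segment, put $z=NP'(0)/P(0)$. Then
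$$\mathcal L_iW\le W'(1)+\tfrac12(4+z)W(0).$$
If $z\ge-4$, convexity of $P$ gives $W(1)\ge\frac12(1+z/N)^NW(0)\ge c(4+z)W(0)$. For any $z$ we therefore have $\mathcal L_iW\lesssim R\sqrt N\,W(1)$. Since $N=R^{40}$, summing gives $\mathcal L_i\Omega\lesssim R^{-11}\Theta_i\le R^{-5}\omega_i\Theta_i$.

**Case 2: $|X_i|<R^{-3}$.** Put $\delta=|X_i-Y|$ and $a=\min\{a_0,a_i\}$. Then $\delta^2\le4\omega_i$ and $a\delta^2\le4\Theta_i$, and $\Theta\le2\Theta_i$ on the segment.

First move the two units in opposite directions. In (1), take $c_i=c_0=0$, let $b_i=-b_0$ run through an orthonormal basis, and sum. This gives
$$a_i^{-1}\Delta\widetilde F(X_i)+a_0^{-1}\Delta\widetilde F(Y)\ge-Cd\delta^2.$$
Multiplying by $a$ and using (12), we find $\Delta\Omega\le CdR^4\Theta_i$ at the unit whose coefficient equals $a$. Thus
$$\min\{\Omega(Y),\Omega(X_i)\}\le R^{-30}\Theta_i.\tag{13}$$
This proves the first claim, and we may assume $\delta>0$.

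Next move the units in the same direction, with $b_i=b_0=X_i-Y$, $c_i=-2$ and $c_0=2$. The vector in (1) is then $\int_0^1\tau(1-\tau)\tilde\phi'''\,d\tau$, which has norm at most $C\delta^3$. Since $\widetilde F$ has double zeros at both ends of the segment, integration by parts gives the clamped beam formulas
$$\widetilde F''(0)=\int_0^1\tau(1-\tau)^2\widetilde F''''\,d\tau,\qquad \widetilde F''(1)=\int_0^1\tau^2(1-\tau)\widetilde F''''\,d\tau.$$
Multiplying (1) by $a$ yields $\int\mu\widetilde F''''\ge-C\delta^4\Theta_i$, where
$$\mu=\frac a{a_0}\tau(1-\tau)^2+\frac a{a_i}\tau^2(1-\tau),\qquad \tau^2(1-\tau)^2\le\mu\le1.$$
By (9), (12) and (13),
$$\int_0^1\mu\,\Omega''''\,d\tau\le CR^4\delta^4\Theta_i.\tag{14}$$

For each summand $W$ of $\Omega$, let $\zeta=(\log W)'(0)$. Lemma 12(a) gives $|(\log W)^{(j)}|\le R\delta^j$ for $2\le j\le4$, so $W=(1+o(1))W(0)e^{\zeta\tau}$. Note that $R^3\delta\le2$.

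- If $|\zeta|\le R^3\delta$, then $|W^{(j)}|\le C(R^3\delta)^j\min\{W(0),W(1)\}$. By (13), these summands together contribute at most $CR^{-18}\delta^j\Theta_i$ to $|\Omega^{(j)}|$, for $j=2,4$.
- If $|\zeta|>R^3\delta$, then $W''=(1+o(1))\zeta^2W$ and $W''''=(1+o(1))\zeta^4W$. The elementary bound $\int_0^1e^{\zeta\tau}\le C(1+\zeta^2)\int_0^1\tau^2(1-\tau)^2e^{\zeta\tau}$ gives $\int|W''|\le C(R^3\delta)^{-2}\int\mu W''''$.

Summing and using (14), we obtain $\int|\Omega''|\le CR^{-2}\delta^2\Theta_i$, which proves the second claim. ∎

**Lemma 15 (No surplus).** *We have $\lambda=0$.*

*Proof.* Suppose that $\lambda>0$.

**Step 1 (Choose a zone).** Put $\lambda_k^2=\sum_{i,j\in I_k}s_is_j\omega_i\omega_j\Phi(w_i,w_j)$. Lemma 13 and the separation of the zones give $\sum_k\lambda_k^2\ge\lambda^2/2$. There are at most $2m$ zones, so averaging provides $k$ with
$$\sum_{i\in I_k}s_i\omega_i\Sigma(w_i)+\frac{\lambda^2}{2m}\le4\lambda_k^2.$$
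This zone is occupied and has no settled student. Write $I=I_k$ and $z_{ij}=X_i\cdot X_j$. Every matrix $(z_{ij}^\nu)$ with $\nu\in\mathbb N$ is positive semidefinite, so
$$\Big(\sum_Ia_i\omega_i\Big)^2\le\sum_{i,j\in I}a_ia_j\omega_i\omega_je^{z_{ij}}=(1+o(1))\lambda_k^2.$$
Also $\sum_{J\setminus I}a_j\le e^{-R^2/3}\lambda$. Consequently,
$$\lambda\le\Pi\lambda_k,\qquad \sum_{i\in I}a_i\omega_i\big(\Theta_i+\Theta(0)\big)\le C\lambda_k^2.\tag{15}$$

**Step 2 (An upper bound).** We choose $\beta$ and $Y$ so that $|Y|\le\delta_*$, $|Y|\le|X_i|$ for all $i\in I$, and
$$|\xi_k||Y|\le e^{CR^2}\delta_*\lambda,\qquad \sum_{i\in I}a_i\mathcal L_iS\le CR^{-2}\lambda_k^2.\tag{16}$$
For such a base point, $|X_i-Y|^2\le4R^2\omega_i$.

If $\max\Omega\le e^{-R^2}\lambda$, take $Y=0$ and $\beta=0$. Since $\nabla_XK(0,X_j)=X_j$, we have $|\nabla\widetilde F(0)-\xi_k|\le e^{-R}\lambda$. The double zeros give
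$$\sum_Ia_i\mathcal L_i\widetilde F=-\xi_k\cdot\nabla\widetilde F(0)\le\tfrac14e^{-2R}\lambda^2.$$
As $|\mathcal L_i(\Omega-\mathrm{err})|\le e^{-R}\omega_i\lambda$, (16) follows.

Otherwise, Lemma 12(b) gives $\lambda\le e^{R^2-N^{0.8}}t_k$. Let $Y$ be the coordinate of a closest student, and take $\beta=\frac32$. The equation $\widetilde F(Y)=0$ forces $\sum_Ia_i\ge e^{-CR^2}t_k$. Since $\omega(Y)\sum_Ia_i\le\Pi\lambda$, we get $|Y|\le\delta_*$. This student is not settled, so the zone contains a second one.

Lemma 14 now provides a student at which $\Omega\le e^{CR^2}\lambda$, and Lemma 12(c) gives $|\xi_k|\le e^{CR^2}\lambda$. The double zeros give $\mathcal L_i\widetilde F=0$. By Lemma 14 and (12),
$$\mathcal L_iS=\mathcal L_i(\Omega-\mathrm{err})\le CR^{-2}\omega_i\Theta_i.$$
Together with (15), this proves (16).

**Step 3 (A lower bound).** By Lemma 9, the term $\eta$ contributes at most $CR^8N^{-1}\omega_i\omega_j(1+e^{z_{ij}})$ to $|\mathcal L_iK(\cdot,X_j)|$. The main term is
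$$\mathcal L_ie^{X\cdot X_j}=e^{Y\cdot X_j}\chi\big((X_i-Y)\cdot X_j\big),\qquad \chi(z)=\sum_{\nu\ge2}(\nu-\beta)\frac{z^\nu}{\nu!}.$$
The series for $z\ge0$, and the integral defining $\mathcal L_i$ for $z<0$, show that $\chi(z)\ge-z^2$. So for $j\in J\setminus I$ the main term is at least $-CR^4\omega_i$.

For $j\in I$, we may replace $Y$ by $0$ in the exponential factor and in the terms with $\nu\ge3$, at a cost of $e^{CR^2}\delta_*\omega_i\omega_j$. For $\nu=2$, we use
$$\sum_{i\in I}a_i\big((X_i-Y)\cdot X_j\big)^2\ge\sum_{i\in I}a_iz_{ij}^2-2|\xi_k||Y||X_j|^2.$$
By Step 1 and (16), all these errors, summed with weights $a_ia_j$, are at most $R^{-2}\lambda_k^2$. Since $\nu-\beta\ge\frac12$ and each $(z_{ij}^\nu)$ is positive semidefinite,
$$\sum_Ia_i\mathcal L_iS\ge\tfrac12\mathcal G-R^{-2}\lambda_k^2,\qquad \mathcal G:=\sum_{i,j\in I}a_ia_j\big(e^{z_{ij}}-1-z_{ij}\big).$$

Let $M=\sum_Ia_iX_iX_i^\top$. Keeping only the quadratic term gives $\mathcal G\ge\frac12\|M\|_F^2\ge(\operatorname{tr}M)^2/(2d)$. We also have $e^z\le C\big(1+(e^z-1-z)\big)$ for all real $z$. As $\omega_i=\min\{1,|X_i|^2\}$, this yields
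$$\lambda_k^2\le C\big((\operatorname{tr}M)^2+\mathcal G\big)\le Cd\,\mathcal G.$$
Comparing with (16), we obtain $\lambda_k^2\le CdR^{-2}\lambda_k^2$. This is a contradiction, since $d\le R^{1/10}$. ∎

**Proof of Theorem 8.** We have reduced to the case $\mathcal E>0$. By Lemma 15, every student is settled or lies exactly at a teacher direction together with another student. In the latter situation $\Theta\equiv0$ on that zone. Lemma 14 then gives $\min\Omega=0$, and Lemma 12(c) gives $\mathcal E(v_k)=0$, a contradiction. So all students are settled.

Choose $k$ with $\epsilon_k$ maximal, so that $\epsilon_k>0$. If $Z_k$ were occupied, Lemma 10 would give
$$\epsilon_k\le\Pi\max_{l\ne k}e_l(v_k)\le\Pi e^{-N\vartheta^2/4}\epsilon_k<\epsilon_k.$$
Hence some zone is empty, and $n<m$.

Finally, each student is alone in its zone, with $|X_i|\le\delta_*$. That zone has $\epsilon_k=0$ or, by Lemma 10, $\epsilon_k\le\delta_*t_k$. These bounds give alternative (b). ∎
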